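# On restricted maximum likelihood in functional logistic regression: a sharp lower bound under overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the RKHS logistic model of Berrendero, Bueno-Larraz and Cuevas, the maximum likelihood estimator typically does not exist. These authors suggest maximizing over slopes made of $p$ impact points with coefficients bounded by $R$. We study how far this restriction can be relaxed. The regressor is a centred Gaussian process with continuous trajectories and infinite-dimensional RKHS, the true slope is non-zero, and the intercept is kept in a compact interval. First, when $p/n\to\infty$ and $pR$ outgrows a threshold determined by the process, we find the exact asymptotic misclassification error. It lies on an explicit increasing curve $\Lambda(\alpha)$, $0\le\alpha\le1$, and the process only selects the point on the curve. Second, in this regime, if the process is $H$-Hölder in quadratic mean, the upper limit of the expected error is at least $\Lambda(2H/(1+2H))$, which exceeds the Bayes error. For each $H\in(0,1)$ the bound is attained by fractional Brownian motion with a normal starting value. For standard Brownian motion and fixed $R$, the error tends to the Bayes error if $p\to\infty$ and $p/n\to0$, and to $\Lambda(1/2)$ if $p/n\to\infty$. Third, when the true intercept is zero, we characterize the processes for which the overfitted rule is still consistent, and we construct one.

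## 1. Introduction: statement of the problem

*The RKHS logistic model and its restricted estimator*

Let $Y\in\{0,1\}$ be a response and let $X=X(t)$, $t\in[0,1]$, be a process with covariance function $K$ and reproducing kernel Hilbert space (RKHS) $\mathcal H(K)$. Berrendero, Bueno-Larraz and Cuevas (2018) introduced the model

$$\mathbb P(Y=1\mid X)=\pi\big(\beta_0^*+\langle X,\beta^*\rangle_K\big),\qquad \pi(v)=\frac1{1+e^{-v}},\tag{1}$$

where $\beta^*\in\mathcal H(K)$ and the bracket is defined through Loève's isometry. They proved that the maximum likelihood (ML) estimator almost surely does not exist for Brownian regressors. For Gaussian regressors with non-singular marginals, they proved that it exists with probability tending to zero.

Their remedy (Section 5 of their paper) is to keep the intercept in a compact interval $I$ and to maximize the likelihood over the slopes

$$\beta=\sum_{j=1}^p\beta_jK(t_j,\cdot),\qquad |\beta_j|\le R,\quad t_j\in[0,1].\tag{2}$$

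The points $t_j$ may coincide. The parameter set is then compact, so a maximizer exists when the trajectories are continuous.

As $p$ grows, these estimators are a natural substitute for the missing ML estimator. Their norms diverge, but this need not spoil the classification rule, which depends essentially on the direction of the slope. One might therefore hope that non-existence is harmless for classification. We show that this hope fails for every Hölder process satisfying the assumptions below, and we compute the smallest possible loss.

*Some preliminaries and notation*

The following assumptions are in force throughout.

- $X$ is a centred Gaussian process with continuous trajectories, and $\dim\mathcal H(K)=\infty$.
- Model (1) holds with $\beta_0^*\in I$ and $\gamma:=\|\beta^*\|_K>0$.
- The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$.

We identify a finitely supported signed measure $\mu=\sum\beta_j\delta_{t_j}$ with the slope $\sum\beta_jK(t_j,\cdot)$. We write $X(\mu)=\int X\,d\mu$, so that $\|\mu\|_K^2=\operatorname{Var}X(\mu)$. The total variation norm is $\|\mu\|_1$, and $\mathcal M$ is the set of finitely supported $\mu$ with $\|\mu\|_1\le1$. Sets bounded in total variation are weak-* separable, so the suprema below can be taken over countable subsets.

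Let $(\hat\beta_0,\hat\mu)$ be any measurable maximizer of the likelihood under (2), with $p=p_n$ and $R=R_n$, and put $M_n=p_nR_n$. The associated rule assigns $x$ to class 1 when $\hat\beta_0+x(\hat\mu)>0$. Its misclassification probability given the sample is $\mathrm{Err}_n$. The Bayes error is $\mathrm{Err}^*$.

The process will enter the results through its local Gaussian width

$$w(r)=\mathbb E\sup\{X(\mu):\mu\in\mathcal M,\ \|\mu\|_K\le r\},\qquad r\ge0.$$

By homogeneity,

$$\mathbb E\sup\{X(\mu):\|\mu\|_1\le A,\ \|\mu\|_K\le r\}=A\,w(r/A).\tag{3}$$

For $H\in(0,1]$ we call $X$ *$H$-Hölder* if $\mathbb E(X(t)-X(t'))^2\le C|t-t'|^{2H}$, and we put $\alpha_H=2H/(1+2H)$. The letters $c,C$ denote positive constants that do not depend on $n$.

The response will enter through a scalar problem. Let $\widetilde Y=2Y-1$, $U=\langle X,\beta^*\rangle_K/\gamma$ and $V=\widetilde YU$, and let $Z$ be an independent standard normal variable. For $0<\alpha<1$ define

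$$\Lambda(\alpha)=\mathbb P(sV+Z<0),\quad\text{where }(m,s)\text{ minimizes }\ \frac{\mathbb E(m-sV-Z)_+^2}{m^{2-2\alpha}}\ \text{ over } m>0,\ s\in\mathbb R.\tag{4}$$

For $\alpha=1$ we take $m=0$ and minimize the numerator in $s$. We set $\Lambda(0)=\mathbb P(V<0)$. The function $\Lambda$ depends only on $(\beta_0^*,\gamma)$. Proposition 2 shows that it is well defined.

*Some related literature*

Candès and Sur (2020) located the existence threshold of the ML estimator when the dimension is proportional to $n$. For $\beta_0^*=0$, their boundary $h(0,\gamma)$ is the minimum value in (4) at $\alpha=1$.

The link between constrained likelihood and maximum margin is due to Rosset, Zhu and Hastie (2004). The reduction to $n+1$ atoms used below appears in Rosset et al. (2007). Exact errors of maximum margin rules in proportional dimension were obtained by Montanari et al. (2019) for the $\ell_2$ norm and by Liang and Sur (2022) for the $\ell_1$ norm. We borrow from these works the function $G$ of Section 3 and the use of Gaussian min-max comparison. Stojanovic, Donhauser and Yang (2024) treat the $\ell_1$ norm for isotropic designs of larger dimension. These results do not cover a continuum of strongly correlated regressors.

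Chatterjee (2014) described constrained least squares through local Gaussian widths. Koehler et al. (2021) and Zhou et al. (2022) used widths to bound the risk of interpolators. For least squares with a Hilbert norm, the effect of eigenvalue decay on overfitting is studied by Bartlett et al. (2020), Mallinar et al. (2022) and Cheng and Montanari (2024). In the terminology of Mallinar et al., the behaviour we find for Brownian motion is *tempered* overfitting.

To our knowledge, the error formula for an arbitrary continuous Gaussian process, the sharp bound over Hölder classes and the consistency criterion are new.

*The contents of this work*

Section 2 gives a sufficient condition for consistency (Theorem 1), obtained by standard methods. Section 3 contains the error formula in the overfitting regime (Theorem 2). Section 4 derives the lower bound and the consistency criterion (Theorem 3). Section 5 shows that the lower bound is attained for $0<H<1$ (Theorem 4), and that without the Hölder condition the overfitted rule can be consistent (Proposition 3).

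## 2. The restricted estimator: a sufficient condition for consistency

We use two known facts about centred Gaussian processes.

- *Concentration.* If the variances are at most $r^2$ and the supremum $J$ is finite, then $\mathbb P(J-\mathbb EJ\ge t)$ and $\mathbb P(J-\mathbb EJ\le -t)$ are at most $e^{-t^2/(2r^2)}$ for $t>0$.
- *Small balls* (Talagrand, 1993; see also Li and Shao, 2001). Suppose that, for all $\varepsilon\in(0,1]$, the index set can be covered by $C\varepsilon^{-q}$ balls of radius $\varepsilon$ in the $L^2$ distance of the process. Then $\mathbb P(\sup_{t,t'}|X(t)-X(t')|\le\varepsilon)\ge\exp(-C'\varepsilon^{-q})$ for these $\varepsilon$. Adjoining an index where the process vanishes gives the same bound for $\|X\|_\infty$.

**Proposition 1.**

(a) *The function $w$ is concave, non-decreasing, bounded and continuous. Moreover $w(0)=0$ and $w(r)/r\to\infty$ as $r\to0$.*

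(b) *For any centred continuous $H$-Hölder Gaussian process, $w(r)\le Cr^{\alpha_H}$.*

*Proof.* The supremum defining $w(r)$ is concave and non-decreasing in $r$, and it is at most $\|X\|_\infty$. Comparing this last bound with the lower concentration inequality gives

$$w(r)\le\varepsilon+r\sqrt{-2\log\mathbb P(\|X\|_\infty\le\varepsilon)}.$$

The probability is positive for every $\varepsilon>0$, so $w(0+)=w(0)=0$. For (b) with $r\le1$, take $\varepsilon=r^{\alpha_H}$ and use the small ball bound with $q=1/H$. For $r>1$ use boundedness.

Finally, for each $d$ some point masses span a $d$-dimensional subspace of $\mathcal H(K)$. For small $r$, the ball of radius $r$ in that subspace is contained in $\mathcal M$. Hence $\liminf_{r\to0}w(r)/r$ is at least the mean norm of a standard normal vector in $\mathbb R^d$, for every $d$. ∎

**Theorem 1.** *Suppose that $p_n\to\infty$, $M_n\to\infty$ and $M_nw(1/M_n)=o(\sqrt n)$. Then $\hat\beta_0\to\beta_0^*$, $\|\hat\mu-\beta^*\|_K\to0$ and $\mathrm{Err}_n\to\mathrm{Err}^*$ in probability. If $X$ is $H$-Hölder, the last hypothesis holds whenever $M_n=o(n^{H+1/2})$.*

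*Proof.* Let $\psi(v)=\log(1+e^{-v})$. For $\xi=(\beta_0,\beta)$ put $\|\xi\|^2=\beta_0^2+\|\beta\|_K^2$ and $Q(\xi)=\mathbb E\psi(\widetilde Y(\beta_0+\langle X,\beta\rangle_K))$. Let $Q_n$ be the empirical version of $Q$ and $\xi^*$ the true parameter. Taylor's formula gives

$$c\|\xi-\xi^*\|^2\le Q(\xi)-Q(\xi^*)\le\|\xi-\xi^*\|^2/8\qquad\text{for }\|\xi-\xi^*\|\le2.$$

For the lower bound, note that the difference $D$ of the two linear predictors is Gaussian, so $\mathbb ED^4\le3(\mathbb ED^2)^2$. Hence at least half of $\mathbb ED^2$ comes from the event that both predictors lie in a fixed large interval, where $\psi''$ is bounded below.

Fix $\varepsilon\in(0,1)$, and take $\delta\in(0,\varepsilon)$ with $c(\varepsilon-\delta)^2>\delta^2/8$. Choose $\xi_\delta=(\beta_0^*,\nu)$, with $\nu$ finitely supported, within distance $\delta$ of $\xi^*$. After splitting its atoms, $\nu$ has the form (2) for large $n$.

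Consider the points $\xi\in I\times M_n\mathcal M$ with $\|\xi-\xi_\delta\|\le1$. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (3) give

$$\mathbb E\sup_\xi\big|(Q_n-Q)(\xi)-(Q_n-Q)(\xi_\delta)\big|\le\frac4{\sqrt n}\Big(1+2M_n\,w\big(1/(2M_n)\big)\Big)\to0.$$

Suppose the estimator is at distance at least $\varepsilon$ from $\xi_\delta$. By convexity, the point $\xi$ at distance $\varepsilon$ from $\xi_\delta$ on the segment joining them satisfies $Q_n(\xi)\le Q_n(\xi_\delta)$. But $Q(\xi)-Q(\xi_\delta)\ge c(\varepsilon-\delta)^2-\delta^2/8>0$, so this event has probability tending to zero.

The errors converge because the true linear predictor has no atom at zero. The last assertion follows from Proposition 1(b). ∎

## 3. The overfitting regime: the exact asymptotic error

### 3.1 A scalar problem

For $z=(\kappa,s,r)\in\mathbb R^3$ let

$$\ell_z=\kappa-sV-rZ,\qquad G(z)=\big(\mathbb E(\ell_z)_+^2\big)^{1/2}.$$

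The three coordinates will stand for the margin of a slope, its component along $\beta^*$, and the norm of its orthogonal component. Let $\mathcal Q=\{z\ne0:\kappa\ge0,\ r\ge0\}$ and $\bar z=z/|z|$. For $\kappa,r,m\ge0$ put

$$F(\kappa,r)=\min_sG(\kappa,s,r),\qquad f(m)=F(m,1),\qquad\theta(m)=1-\frac{mf'(m)}{f(m)}.$$

**Proposition 2.**

(a) *The function $G$ is convex, positively homogeneous and 1-Lipschitz in each coordinate. On $\mathcal Q$ it is $C^1$, non-decreasing in $\kappa$ and $r$, and at least $c|z|$. For $z,z'\in\mathcal Q$,*

$$\nabla G(z')\cdot z\le G(z),\quad\text{with equality only if }\bar z=\bar z'.\tag{5}$$

*If $z\in\mathcal Q$ and $\partial_sG(z)=0$, then $s\ge c|z|$.*

(b) *The minimum defining $f(m)$ is attained at a unique point $\sigma(m)$, and $f'>0$. The function $\theta$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. If $m(\alpha)$ is its inverse, the unique minimizer in (4) is $(m(\alpha),\sigma(m(\alpha)))$.*

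(c) *The function $\Lambda$ is continuous and strictly increasing on $[0,1]$, and $\Lambda(1)<1/2$. Also $\Lambda(0)\ge\mathrm{Err}^*$, with equality if $\beta_0^*=0$.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The density of $V$ is

$$\varphi(v)\,[\pi(\beta_0^*+\gamma v)+\pi(-\beta_0^*+\gamma v)].$$

The bracket is positive and strictly increasing. Therefore $(V,Z)$ has a positive density on $\mathbb R^2$, $\mathbb EV>0$, and $\mathbb E[V\varphi(sV)]>0$ for all $s$. Also $\mathbb EV^2=1$.

(a) Convexity, homogeneity, the Lipschitz property and monotonicity in $\kappa$ are immediate. Monotonicity in $r\ge0$ holds because $G$ is even and convex in $r$. The positive density gives $G>0$ on $\mathcal Q$, and hence $G\ge c|z|$ by compactness. Next,

$$G(z')\,\nabla G(z')\cdot z=\mathbb E[\ell_z(\ell_{z'})_+]\le\mathbb E[(\ell_z)_+(\ell_{z'})_+]\le G(z)G(z').$$

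Equality forces the affine functions $\ell_z$ and $\ell_{z'}$ to be positive multiples of each other on a non-empty open set. This proves (5).

If $s\le0$, then $(\ell_z)_+$ is non-decreasing in $V$. Thus $\mathbb E[V(\ell_z)_+]\ge\mathbb EV\,\mathbb E(\ell_z)_+>0$, that is, $\partial_sG(z)<0$. The last assertion follows by compactness.

(b) Let $\chi(x)=\mathbb E(x-Z)_+$, so that $\chi'=\Phi$. A minimizer exists by (a), and it solves $\mathbb E[V\chi(m-sV)]=0$. The left side has negative derivative in $s$. So $\sigma(m)$ is unique and smooth, and it is positive by (a).

The function $f$ is convex and smooth. At $z=(m,\sigma(m),1)$, Euler's identity and Gaussian integration by parts give

$$f'=\frac{\mathbb E(\ell_z)_+}{f}>0,\qquad f-mf'=\partial_rG(z)=\frac{\mathbb P(\ell_z>0)}{f}>0.\tag{6}$$

Consequently $-\theta'=[f'(f-mf')+mff'']/f^2>0$. Moreover $\theta(0)=1$, and $0<\theta(m)\le f(m)^{-2}\to0$ as $m\to\infty$. The assertion about (4) follows from

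$$m\frac{d}{dm}\log\frac{f(m)}{m^{1-\alpha}}=\alpha-\theta(m).\tag{7}$$

(c) Implicit differentiation gives $\sigma'=\mathbb E[V\Phi(m-\sigma V)]/\mathbb E[V^2\Phi(m-\sigma V)]$. The ratio $g=\Phi/\chi$ is strictly decreasing, because $\chi$ is strictly log-concave. Since $\mathbb E[V\chi(m-\sigma V)]=0$, the numerator of $\sigma'$ equals

$$\mathbb E\big[V\chi(m-\sigma V)\{g(m-\sigma V)-g(m)\}\big]>0.$$

So $\sigma$ is strictly increasing, and $\sigma(m)\ge cm$ by (a).

The function $s\mapsto\mathbb P(sV+Z<0)$ has derivative $-\mathbb E[V\varphi(sV)]<0$. It decreases from $1/2$ at $s=0$ to $\mathbb P(V<0)$ at infinity. Finally, $\mathbb P(V<0)$ is the error of the rule $\mathbf 1\{U>0\}$, which is the Bayes rule when $\beta_0^*=0$. ∎

*The exponent selected by the process*

Let $\kappa_n$ be the smallest $\kappa\ge0$ such that

$$F(\kappa,r)\ge w(r)/\sqrt n\qquad\text{for all }r\ge0.$$

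This sequence is non-increasing. It is positive because $F(0,r)=rf(0)$, whereas $w(r)/r\to\infty$.

Since $w$ is bounded and continuous and $F(\kappa,r)\ge c|(\kappa,r)|$, minimality gives a point $r_n$ at which equality holds for $\kappa=\kappa_n$. Fix one. It is positive because $w(0)=0$. Define

$$m_n=\kappa_n/r_n,\qquad s_n=r_n\sigma(m_n),\qquad z_n=(\kappa_n,s_n,r_n),\qquad \alpha_n=\theta(m_n).$$

Then $\Lambda(\alpha_n)=\mathbb P(s_nV+r_nZ<0)$, and

$$c|z_n|\le G(z_n)=w(r_n)/\sqrt n\to0.\tag{8}$$

Write $\nabla G(z_n)=(a_n,0,b_n)$, where $a_n,b_n\in[0,1]$. The differentiable function $G(\kappa_n,s_n,\cdot)$ lies above the concave function $w/\sqrt n$ and touches it at $r_n$. Its tangent at $r_n$ is therefore a supporting line of $w/\sqrt n$. By Euler's identity,

$$w(r)\le\sqrt n\,(a_n\kappa_n+b_nr)=w(r_n)\big(1-\alpha_n+\alpha_nr/r_n\big)\qquad\text{for all }r\ge0.\tag{9}$$

In particular, $\alpha_n=r_nw'(r_n)/w(r_n)$ if $w$ is differentiable at $r_n$.

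### 3.2 The error formula

**Assumption (OF).** The restriction is in the *overfitting regime*: $p_n/n\to\infty$ and $M_n\kappa_{2n}\to\infty$.

For any given process and fixed $R$, this holds as soon as $p_n$ grows fast enough.

We need the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $\mathcal C\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^n$ be compact, and let $v\in\mathbb R^n$. Let the $n\times d$ matrix $\Gamma$ and the vectors $\mathbf Z\in\mathbb R^n$ and $g\in\mathbb R^d$ have independent standard normal entries. Put

$$\mathsf P=\min_{y\in\mathcal C}\max_{u\in\mathcal U}\,u\cdot(v-\Gamma y),\qquad \mathsf A=\min_{y\in\mathcal C}\max_{u\in\mathcal U}\,\big\{u\cdot(v-|y|\mathbf Z)-|u|\,g\cdot y\big\}.$$

Then, for every real $t$:

- **(G1)** $\mathbb P(\mathsf P<t)\le2\,\mathbb P(\mathsf A\le t)$.
- **(G2)** If both sets are convex, $\mathbb P(\mathsf P>t)\le2\,\mathbb P(\mathsf A\ge t)$.

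By passing to increasing finite subsets, (G1) extends to infima over separable index sets.

**Theorem 2.** *Under (OF), $\mathrm{Err}_n-\Lambda(\alpha_n)\to0$ in probability.*

*Proof.* Let $e=\beta^*/\gamma$ and $X^\perp=X-Ue$. The process $X^\perp$ is centred Gaussian and independent of $(U,Y)$. Put

$$s(\mu)=\int e\,d\mu,\qquad r(\mu)=\big(\operatorname{Var}X^\perp(\mu)\big)^{1/2},$$

so that $\|\mu\|_K^2=s(\mu)^2+r(\mu)^2$. Then

$$\widetilde Y_iX_i(\mu)=s(\mu)V_i+W_i(\mu),$$

where the $W_i=\widetilde Y_iX_i^\perp$ are independent copies of $X^\perp$, independent of the $V_i$.

We apply (G1) and (G2) conditionally on the $V_i$. The roles of $\Gamma y$, $|y|$ and $g\cdot y$ are played by $(W_i(\mu))_{i\le n}$, $r(\mu)$ and $X^\perp(\mu)$. Since finitely supported measures are dense in $\mathcal H(K)$, for every $\delta>0$ there is one, $\nu_\delta$, with $s(\nu_\delta)=1$ and $r(\nu_\delta)\le\delta$.

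*Step 1: a slope with a large margin.* Fix $\varepsilon\in(0,1)$ and let $N=\lceil(1+\varepsilon)n\rceil$. We claim that, with probability tending to one,

$$\min_i\widetilde Y_iX_i(\mu_0)\ge(1-\varepsilon)\kappa_N\qquad\text{for some }\mu_0\in\mathcal M.\tag{10}$$

Fix a small $\delta>0$. Let $\mathcal C$ be the convex hull of a finite subset of $\{\mu\in\mathcal M:\|\mu\|_K\le r_N\}$, chosen so that $\mathbb E\max_{\mathcal C}X(\mu)\ge(1-\delta)w(r_N)$. Let $\mathcal C'$ be its image under the affine map

$$\mu\mapsto\mu'=\mu+(s_N-s(\mu))\nu_\delta.$$

Since $|s_N-s(\mu)|\le2|z_N|$, we have

$$s(\mu')=s_N,\qquad r(\mu')\le r_N+2\delta|z_N|,\qquad\|\mu'\|_1\le1+2|z_N|\|\nu_\delta\|_1=1+o(1).$$

Also $X^\perp(\mu')=X(\mu)-Us(\mu)+(s_N-s(\mu))X^\perp(\nu_\delta)$, and the last two terms are $O_P(|z_N|)$ uniformly on $\mathcal C$. Concentration and (8) give

$$n^{-1/2}\max_{\mathcal C'}X^\perp(\mu')\ge(1-\delta)\sqrt{1+\varepsilon}\;G(z_N)-o_P(|z_N|).\tag{11}$$

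The law of large numbers for $(\ell_z)_+^2$ is uniform over bounded sets of $z$. By homogeneity and Proposition 2(a), uniformly on $\mathcal C'$,

$$\Big(\frac1n\sum_i\big(\kappa_N-s_NV_i-r(\mu')Z_i\big)_+^2\Big)^{1/2}\le G(z_N)+2\delta|z_N|+o_P(|z_N|).\tag{12}$$

Recall that $G(z_N)\ge c|z_N|$. If $\delta$ is small enough, the left side of (11) therefore exceeds that of (12) with probability tending to one.

Take $\mathcal U=\{u\ge0:|u|\le1\}$ and $v_i=\kappa_N-s_NV_i$. On the event just described, the maximizer in (11) shows that $\mathsf A=0$. Letting $t\downarrow0$ in (G2), we get $\mathbb P(\mathsf P>0)\to0$. When $\mathsf P=0$, some $\mu'\in\mathcal C'$ satisfies $\widetilde Y_iX_i(\mu')\ge\kappa_N$ for all $i$. For large $n$, $\mu_0=(1-\varepsilon)\mu'$ then satisfies (10).

By a diagonal argument, the claim remains true for some sequence $\varepsilon=\varepsilon_n\to0$. From now on $N=\lceil(1+\varepsilon_n)n\rceil$. Thus $n\le N\le2n$ and $N/n\to1$, and (OF) gives $M_n\kappa_N\to\infty$.

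*Step 2: the estimator nearly attains this margin.* Define the average shortfall

$$D_n(\mu)=\frac1n\sum_i\big(\kappa_N-\widetilde Y_iX_i(\mu)\big)_+.$$

Note that $\hat\mu/M_n\in\mathcal M$. We claim that

$$D_n(\hat\mu/M_n)=o_P(\kappa_N).\tag{13}$$

Work on the event (10). By Carathéodory's theorem in $\mathbb R^n$, we may assume that $\mu_0$ has at most $n+1$ atoms. The measure $(p_n-n-1)R_n\mu_0$ can then be split into at most $p_n$ atoms of size at most $R_n$, so it has the form (2). Put

$$b=\max_{x\in I}|x|,\qquad q=(p_n-n-1)R_n(1-\varepsilon_n)\kappa_N-b.$$

By (OF), $q\sim M_n\kappa_N\to\infty$.

Let $\hat v_i=\widetilde Y_i(\hat\beta_0+X_i(\hat\mu))$. Comparing the estimator with the measure above gives $n^{-1}\sum_i\psi(\hat v_i)\le\psi(q)$. Convexity and positivity of $\psi$ give $\psi(v)\ge|\psi'(q)|(q-v)_+$. Also $\psi(q)/|\psi'(q)|\le2$ for $q\ge0$. Hence $n^{-1}\sum_i(q-\hat v_i)_+\le2$, and

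$$M_nD_n(\hat\mu/M_n)\le M_n\kappa_N-q+b+2=o(M_n\kappa_N).$$

This proves (13).

*Step 3: a small shortfall determines the direction.* It suffices to prove the theorem along subsequences on which $\bar z_N\to z^*$ and $\bar z_n\to z'$. By (8), by (9) at index $N$, and since $\kappa_N\le\kappa_n$,

$$G(z_n)\le\sqrt{N/n}\,(a_N\kappa_N+b_Nr_n)\le\sqrt{N/n}\;\nabla G(z_N)\cdot z_n.$$

Divide by $|z_n|$ and pass to the limit. Then (5) shows that $z'=z^*$. Write $\nabla G(z^*)=(a^*,0,b^*)$.

For $\mu\in\mathcal M$ let $z(\mu)=(\kappa_N,s(\mu),r(\mu))$. Fix a unit vector $z=(\kappa,s,r)\in\mathcal Q$ different from $z^*$. By (5),

$$\Delta:=G(z)-a^*\kappa-b^*r>0.$$

Put $\eta=\Delta/32$ and consider the deterministic set

$$\mathcal T_n=\big\{\mu/|z(\mu)|:\ \mu\in\mathcal M,\ |\bar z(\mu)-z|<\eta\big\}.$$

We bound the shortfall from below for the measures $\mu$ occurring here; if there are none, there is nothing to prove.

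For $\tau\in\mathcal T_n$ we have $|s(\tau)|\le1$. The measure $\tau'=\tau-s(\tau)\nu_\eta$ satisfies

$$s(\tau')=0,\qquad\|\tau'\|_K\le r+2\eta,\qquad\|\tau'\|_1\le A:=(\kappa+\eta)/\kappa_N+\|\nu_\eta\|_1.$$

Moreover $X^\perp(\tau)=X(\tau')+s(\tau)X^\perp(\nu_\eta)$. By (3) and (9),

$$\mathbb E\sup|X(\tau')|\le\sqrt N\,\big(a_N\kappa_NA+b_N(r+2\eta)\big).$$

Since $\kappa_N\to0$, concentration yields

$$n^{-1/2}\sup_{\mathcal T_n}|X^\perp(\tau)|\le a^*\kappa+b^*r+3\eta+o_P(1).\tag{14}$$

By truncating and slightly shrinking $(\ell_z)_+/G(z)$, we find a function $\phi(V,Z)$ and a constant $L$ with

$$0\le\phi\le L,\qquad\mathbb E\phi^2<1,\qquad\mathbb E[\phi\,\ell_z]>G(z)-\Delta/2.$$

Apply (G1) to $\mathcal T_n$, with $\mathcal U=\{u\in[0,L/\sqrt n]^n:|u|\le1\}$ and $v_i=\kappa-sV_i$. The vector with entries $\phi(V_i,Z_i)/\sqrt n$ belongs to $\mathcal U$ with probability tending to one. Using this vector, the bound $|r(\tau)-r|<\eta$ and (14), we obtain

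$$\mathsf A/\sqrt n\ge\Delta/2-4\eta-o_P(1).$$

Therefore $\mathsf P/\sqrt n\ge\Delta/2-5\eta$ with probability tending to one.

Now replace $(\kappa,s)$ in $v$ by the first two coordinates of $\bar z(\mu)$. This changes $u\cdot v/\sqrt n$ by at most $\eta(2+o_P(1))$, uniformly in $u$ and $\mu$. Hence, with probability tending to one, every $\mu\in\mathcal M$ with $|\bar z(\mu)-z|<\eta$ satisfies

$$\frac{L\,D_n(\mu)}{|z(\mu)|}\ge\max_{u\in\mathcal U}\sum_i\frac{u_i\,\big(\kappa_N-\widetilde Y_iX_i(\mu)\big)}{\sqrt n\,|z(\mu)|}\ge\frac\Delta2-8\eta=\frac\Delta4.$$

Since $|z(\mu)|\ge\kappa_N$, it follows from (13) that $\hat\mu/M_n$ is among these measures with probability tending to zero.

The unit vectors of $\mathcal Q$ outside any open neighbourhood of $z^*$ form a compact set, which is covered by finitely many such balls. Thus $\bar z(\hat\mu/M_n)\to z^*$ in probability.

*Step 4: the error.* Write $z^*=(\kappa^*,s^*,r^*)$. Proposition 2(a) gives $s^*>0$. We have

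$$\mathrm{Err}_n=\mathbb P\big(\widetilde Y\hat\beta_0+s(\hat\mu)V+r(\hat\mu)Z<0\ \big|\ \text{sample}\big)$$

whenever $s(\hat\mu)\neq0$. Divide inside the probability by $M_n|z(\hat\mu/M_n)|$, which is at least $M_n\kappa_N\to\infty$. The intercept vanishes in the limit. Since $s^*V+r^*Z$ has a continuous distribution, $\mathrm{Err}_n\to\mathbb P(s^*V+r^*Z<0)$ in probability. As $\bar z_n\to z^*$, this is also the limit of $\Lambda(\alpha_n)$. ∎

*Some comments on the meaning of Theorem 2*

The theorem needs no condition on eigenvalues and no smoothness or sparsity of $\beta^*$. The process selects a point on a fixed curve, according to the local growth exponent of $w$.

When $\beta_0^*=0$, one end of the curve is the Bayes error and the other is determined by the Candès–Sur variational problem. Since $\Lambda(1)<1/2$, the overfitted rule always beats a fair coin asymptotically.

## 4. The cost of overfitting: a lower bound for Hölder processes

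Recall that $w$ is *regularly varying* at zero with index $\alpha$ if $w(\lambda r)/w(r)\to\lambda^\alpha$ as $r\to0$, for every $\lambda>0$. It is *slowly varying* if this holds with $\alpha=0$.

**Theorem 3.** *Assume (OF).*

(a) *If $w$ is regularly varying at zero with index $\alpha\in[0,1]$, then $\mathrm{Err}_n\to\Lambda(\alpha)$ in probability.*

(b) *If $X$ is $H$-Hölder for some $H\in(0,1]$, then*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{Err}_n\ \ge\ \Lambda\Big(\frac{2H}{1+2H}\Big)\ >\ \mathrm{Err}^*.$$

(c) *If $\beta_0^*=0$, then $\mathrm{Err}_n\to\mathrm{Err}^*$ in probability if and only if $w$ is slowly varying at zero.*

*Proof.* (a) Let $\alpha'$ be a limit point of $(\alpha_n)$. Since $r_n\to0$, taking $r=\lambda r_n$ in (9) gives $\lambda^\alpha\le1+\alpha'(\lambda-1)$ for all $\lambda>0$. The two sides agree at $\lambda=1$, so their derivatives agree there and $\alpha'=\alpha$. Theorem 2 now applies.

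(b) We first show that, if $\limsup\alpha_n<\alpha<1$, then

$$\kappa_{n+1}\ge t_n\kappa_n\ \text{ for large }n,\qquad\text{where } t_n=\Big(\frac n{n+1}\Big)^{1/(2-2\alpha)}.\tag{15}$$

Indeed, $\liminf m_n>m(\alpha)$, so $t_nm_n>m(\alpha)$ for large $n$. By (7), $f(m)/m^{1-\alpha}$ increases on $[m(\alpha),\infty)$. Therefore

$$F(t_n\kappa_n,r_n)\le t_n^{1-\alpha}F(\kappa_n,r_n)=\frac{w(r_n)}{\sqrt{n+1}}\le F(\kappa_{n+1},r_n).$$

Since $f$ is strictly increasing, (15) follows. Multiplying these inequalities gives $\kappa_n\ge cn^{-1/(2-2\alpha)}$.

On the other hand, (8) and Proposition 1(b) give $|z_n|\le C|z_n|^{\alpha_H}/\sqrt n$. Hence $\kappa_n\le Cn^{-1/(2-2\alpha_H)}$. The two bounds are incompatible if $\alpha<\alpha_H$, so $\limsup\alpha_n\ge\alpha_H$. The result follows from Theorem 2, bounded convergence and Proposition 2(c).

(c) Sufficiency follows from (a). Conversely, suppose that $\mathrm{Err}_n\to\mathrm{Err}^*=\Lambda(0)$. Theorem 2 gives $\alpha_n\to0$. Then $m_n\to\infty$, so $r_n=o(\kappa_n)$, and $b_n\le1/f(m_n)\to0$ by (6). Using (9) and (8),

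$$w(2\kappa_n)\le w(r_n)+2\sqrt n\,b_n\kappa_n=(1+o(1))\,w(r_n).$$

By (15), $\kappa_{n+1}/\kappa_n\to1$, so $r_n\le\kappa_{n+1}$ for large $n$. For $r\in[\kappa_{n+1},\kappa_n]$ we conclude that

$$1\le\frac{w(2r)}{w(r)}\le\frac{w(2\kappa_n)}{w(r_n)}\to1.$$

These intervals cover all small $r>0$, and $w$ is monotone. Hence $w$ is slowly varying. ∎

## 5. Sharpness: some particular cases

### 5.1 Fractional Brownian motion attains the bound

Let $B=B_H$ be fractional Brownian motion, with $B(0)=0$ and $\mathbb E(B(t)-B(t'))^2=|t-t'|^{2H}$.

To apply Theorem 3(a), estimates of $w$ up to constants are not enough. We prove an asymptotic equivalence by pasting together independent solutions on short intervals. The decomposition of $B$ used for this is the one employed by Li and Linde (1998) for small ball constants. For $H=1/2$, Lifshits and Setterqvist (2015) obtained a closely related limit for the energy of taut strings.

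**Theorem 4.** *Let $X=\zeta+B_H$, where $0<H<1$ and $\zeta$ is an independent standard normal variable. Alternatively, let $X$ be standard Brownian motion and $H=1/2$. Then $w(r)/r^{\alpha_H}$ has a finite positive limit as $r\to0$. If $p_n/n\to\infty$ and $M_n/n^{H+1/2}\to\infty$, then (OF) holds and*

$$\mathrm{Err}_n\to\Lambda\Big(\frac{2H}{1+2H}\Big)\qquad\text{in probability.}$$

*Proof.* Write $\alpha=\alpha_H$, and note that $\alpha<2/3$. By Mandelbrot and Van Ness (1968), $B=B^++B^-$, where

$$B^+(t)=c_H\int_0^t(t-u)^{H-1/2}d\mathbb W(u),\qquad B^-(t)=c_H\int_{-\infty}^0\big[(t-u)^{H-1/2}-(-u)^{H-1/2}\big]d\mathbb W(u),$$

and $\mathbb W$ is a two-sided Brownian motion.

For $t>0$ the derivative of $B^-$ has standard deviation at most $Ct^{H-1}$. So $t\mapsto B^-(t^{1/H})$ is 1-Hölder. A time change does not alter the width function. By Proposition 1(b), the width function $w_-$ of $B^-$ thus satisfies $w_-(r)\le Cr^{2/3}=o(r^\alpha)$.

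Let $\mathcal M_0(r)$ consist of the $\mu\in\mathcal M$ with total mass zero and $\|\mu\|_K\le r$. For these measures, $X(\mu)=B(\mu)$ and $\operatorname{Var}B^-(\mu)\le r^2$. Put

$$w_0(r)=\mathbb E\sup_{\mu\in\mathcal M_0(r)}B^+(\mu).$$

For $r>0$ this is positive, and it is at most $w(r)$ by Jensen's inequality.

*Step 1: $w(r)\le w_0(r)+o(r^\alpha)$.* Let $\mu\in\mathcal M$ with $\|\mu\|_K\le r<1$.

If $X=\zeta+B$, then $|\mu[0,1]|\le r$ and $(\mu-\mu[0,1]\delta_0)/(1+r)\in\mathcal M_0(r)$. Hence

$$w(r)\le r+(1+r)\big(w_0(r)+w_-(r)\big).$$

If $X$ is standard Brownian motion, put $g(t)=\mu(t,1]$, so that $\|\mu\|_K^2=\int_0^1g^2$. There is $u\in[0,r]$ with $|g(u)|\le\sqrt r$. Split $\mu$ into

$$\mu_1=\mu|_{(u,1]}-g(u)\delta_u,\qquad\mu_2=\mu-\mu_1.$$

Their tail functions are $g\mathbf 1_{[u,1]}$ and $g\mathbf 1_{[0,u)}$. So both have RKHS norm at most $r$, and both have total variation at most $1+\sqrt r$. The first has mass zero and the second is supported on $[0,r]$. By Brownian scaling,

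$$w(r)\le(1+\sqrt r)\big(w_0(r)+\sqrt r\,w(\sqrt r)\big).$$

Proposition 1(b) completes the step in both cases.

*Step 2: for every $r>0$, $\liminf_{\rho\to0}w(\rho)/\rho^\alpha\ge w_0(r)/r^\alpha$.* Fix a finite symmetric set $\mathcal F\subset\mathcal M_0(r)$ and let $a=\mathbb E\max_{\mathcal F}B^+(\mu)$. For $j=0,\dots,d-1$ and $t\in[0,1]$ write

$$d^H\Big(B\Big(\frac{j+t}d\Big)-B\Big(\frac jd\Big)\Big)=B_j^+(t)+B_j^-(t),$$

where $B_j^+$ is the part driven by $\mathbb W$ after time $j/d$. The $B_j^+$ are independent copies of $B^+$. Each $B_j^-$ is centred and independent of $B_j^+$.

Let $\mu_j$ maximize $B_j^+$ over $\mathcal F$, with ties broken uniformly and independently. The $\mu_j$ are independent and have symmetric distributions. Let $\tilde\mu_j$ be the image of $\mu_j$ under $t\mapsto(j+t)/d$, and put $\mu=d^{-1}\sum_j\tilde\mu_j\in\mathcal M$.

Self-similarity and stationarity of the increments give $\|\tilde\mu_j\|_K\le d^{-H}r$. The cross terms in $\|\mu\|_K^2$ have mean zero, by independence and symmetry. With $\rho=d^{-H-1/2}r$, we obtain

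$$\mathbb E\|\mu\|_K^2\le\rho^2,\qquad\mathbb EX(\mu)=d^{-H}a=a\,(\rho/r)^\alpha.\tag{16}$$

The norm constraint in (16) holds only on average. To deal with this, fix $\eta>0$. For $i\ge1$, write the supremum defining $w(i\eta\rho)$ as $w(i\eta\rho)+i\eta\rho\,\xi_i$. Concentration gives $\mathbb P(\xi_i>t)\le e^{-t^2/2}$ for $t>0$.

Let $\iota$ be the least positive integer with $\|\mu\|_K\le\iota\eta\rho$. Then

$$(\mathbb E\iota^2)^{1/2}\le1+1/\eta,\qquad\iota\,\xi_\iota\le\iota^2+\sum_{i\ge1}i\,(\xi_i-i)_+.$$

The last sum has expectation bounded by an absolute constant. By concavity of $w$,

$$\mathbb EX(\mu)\le w((1+\eta)\rho)+C_\eta\rho\le(1+\eta)\,w(\rho)+C_\eta\rho.$$

Combine this with (16) and let $d\to\infty$. Successive values of $\rho$ have ratio tending to one and $w$ is monotone, so

$$\liminf_{\rho\to0}\frac{w(\rho)}{\rho^\alpha}\ge\frac a{(1+\eta)\,r^\alpha}.$$

Letting $\eta\to0$ and $a\uparrow w_0(r)$ completes the step.

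*Step 3: conclusion.* The two steps give

$$\liminf_{r\to0}\frac{w(r)}{r^\alpha}\ \ge\ \sup_{r>0}\frac{w_0(r)}{r^\alpha}\ \ge\ \limsup_{r\to0}\frac{w(r)}{r^\alpha}.$$

So the limit exists and is positive. It is finite by Proposition 1(b).

As in the proof of Theorem 3(a), $\alpha_n\to\alpha$, and hence $m_n\to m(\alpha)\in(0,\infty)$. The identity $\sqrt n\,r_nf(m_n)=w(r_n)$ now shows that $\kappa_n$ is of exact order $n^{-1/(2-2\alpha)}=n^{-H-1/2}$. Thus (OF) holds under the stated conditions, and Theorem 3(a) applies. ∎

*Some comments on the meaning of Theorem 4*

The constant in Theorem 3(b) cannot be improved, for any $H\in(0,1)$ and any $(\beta_0^*,\gamma)$. For standard Brownian motion and fixed $R$, Theorems 1 and 4 give, in probability,

$$\mathrm{Err}_n\to\begin{cases}\mathrm{Err}^*&\text{if }p_n\to\infty\text{ and }p_n/n\to0,\\ \Lambda(1/2)>\mathrm{Err}^*&\text{if }p_n/n\to\infty.\end{cases}$$

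Here $\Lambda(1/2)$ is found by minimizing $\mathbb E(m-sV-Z)_+^2/m$. For $X=\zeta+B_H$ with $H\ge1/2$ and fixed $R$, the corresponding transition occurs at $p_n\asymp n^{H+1/2}$.

### 5.2 A process for which overfitting is harmless

The last example shows that continuity of the trajectories alone does not force any loss.

**Proposition 3.** *Let $g_1,g_2,\dots$ be independent standard normal variables, and let $T_j$ be the tent function of height one on $[2^{-j},2^{-j+1}]$. The process*

$$X(t)=\sum_{j\ge1}\frac{g_j\,T_j(t)}{\log(j+2)}$$

*has continuous trajectories and $w(r)\sim1/\big(2\sqrt{\log(1/r)}\big)$ as $r\to0$. Hence, if $\beta_0^*=0$ and (OF) holds, $\mathrm{Err}_n\to\mathrm{Err}^*$ in probability.*

*Proof.* Put $l_j=\log(j+2)$. Continuity follows from $g_j/l_j\to0$ almost surely.

For $\mu\in\mathcal M$, the numbers $c_j=\int T_j\,d\mu$ satisfy $\sum|c_j|\le1$ and $\|\mu\|_K^2=\sum c_j^2/l_j^2$. If $\|\mu\|_K\le r$, the Cauchy–Schwarz inequality gives, for any $\varepsilon>0$,

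$$X(\mu)\le\varepsilon+r\Big(\sum_j(|g_j|-\varepsilon l_j)_+^2\Big)^{1/2}.$$

The expectation of the sum is at most

$$\sum_je^{-\varepsilon^2l_j^2/2}\le\int_0^\infty e^{y-\varepsilon^2y^2/2}\,dy\le\sqrt{2\pi}\,\varepsilon^{-1}e^{1/(2\varepsilon^2)}.$$

For any fixed $\eta>0$, the choice $\varepsilon=(1+\eta)/\big(2\sqrt{\log(1/r)}\big)$ therefore gives $w(r)\le(1+o(1))\varepsilon$.

For the lower bound, let $d=\lceil r^{-2}\rceil$ and split $\{1,\dots,d^2\}$ into $d$ blocks of size $d$. In each block choose the index with the largest $|g_j|$, and place mass $\operatorname{sign}(g_j)/d$ at the peak of $T_j$. The resulting measure belongs to $\mathcal M$ and has RKHS norm at most $r$. Thus

$$w(r)\ge(1+o(1))\frac{\sqrt{2\log d}}{2\log d}=\frac{1+o(1)}{2\sqrt{\log(1/r)}}.$$

So $w$ is slowly varying, and Theorem 3(c) applies. ∎

**Remark.** The results concern exact maximizers under (2), with the mean of $X$ known to be zero. They make no claim about the greedy approximation proposed by Berrendero, Bueno-Larraz and Cuevas. For the processes of Theorem 4, we have not determined the error in the critical window $M_n\asymp n^{H+1/2}$. For $H<1/2$ and fixed $R$, the range of $p_n$ between $n^{H+1/2}$ and $n$ is not covered either.

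## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117.

Berrendero, J. R., Bueno-Larraz, B. and Cuevas, A. (2018). On functional logistic regression: some conceptual issues. arXiv preprint.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.

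Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, W. V. and Linde, W. (1998). Existence of small ball constants for fractional Brownian motions. *C. R. Acad. Sci. Paris, Sér. I* 326.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.

Liang, T. and Sur, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* 50.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125.

Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.

Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10.

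Montanari, A., Ruan, F., Sohn, Y. and Yan, J. (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.

Rosset, S., Swirszcz, G., Srebro, N. and Zhu, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*.

Rosset, S., Zhu, J. and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.* 5.

Stojanovic, S., Donhauser, K. and Yang, F. (2024). Tight bounds for maximum $\ell_1$-margin classifiers. *ALT*.

Talagrand, M. (1993). New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.* 3.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. J. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*.
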